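\documentclass[11pt,paper=a4,DIV=12,abstract=true]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,dsfont}
\usepackage[shortlabels]{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\setkomafont{disposition}{\normalfont\bfseries}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\re}{\mathbb{R}}
\newcommand{\na}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
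\newcommand{\G}{\mathcal{G}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\Rec}{\mathcal{R}}
\newcommand{\one}{\mathds{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\ent}{ent}

\title{{\Large Trading Architectures and the Bichteler--Dellacherie Theorem}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which architectures can replace the simple predictable processes in the Bichteler--Dellacherie theorem.
An architecture is a class of functions with values in $[-1,1]$ that is closed under freezing, repeating, shifting and positively rescaling inputs.
Its members compute positions from past observations, and trading times are deterministic.
The theorem remains valid if and only if the architecture is discriminatory with a constant independent of the measure and the dimension.
Using the multidimensional Szemer\'edi theorem, we show that such an architecture must fit every finite binary data set with a fixed margin.
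The theorem fails for feedforward networks whose first layer has bounded width, whatever their depth and activation.
For recurrent logistic networks with step-dependent weights, it fails with one neuron and holds with two.
We also construct a continuous price process with quadratic variation $t$ whose entire path is determined by each initial segment, although the terminal gains of feedforward networks of any fixed first-layer width are bounded in $L^2$.
\end{abstract}

\noindent\textbf{Keywords.} Semimartingales; Bichteler--Dellacherie theorem; neural networks; universal approximation; weak learning; Szemer\'edi's theorem

\smallskip\noindent\textbf{MSC 2020.} Primary 60H05; Secondary 60G48, 05D10, 68T07, 91G15

\section{Introduction}\label{sec:introduction}
The standard reason for modeling prices by semimartingales is a statement about trading.
By the Bichteler--Dellacherie theorem, an adapted c\`adl\`ag process is a semimartingale as soon as the gains of simple predictable strategies bounded by one are bounded in probability \citep{bichteler81,dellacherie80}.
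A locally bounded price process without this property offers a free lunch with vanishing risk \citep{delbaen94,beiglbock11}.
Both statements allow positions to be arbitrary measurable functions of the past.
A trading algorithm has less freedom.
Its designer fixes a type of rule, such as a neural network of a given size as in \citet{buehler19}, and then adjusts the parameters.

\citet[Section~4.3]{arandjelovic26} proved that, in a L\'evy filtration, the Bichteler--Dellacherie theorem remains true when positions are computed by neural networks of unrestricted width.
Their argument rests on universal approximation, and hence on the \emph{discriminatory} property of \citet{cybenko89}: no nonzero signed measure annihilates all networks.
They close by asking for more general filtrations, for bounds on network complexity, and for the other structured classes of elementary processes from which the classical theory can be recovered.
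We answer the last question for the Bichteler--Dellacherie theorem, among all classes with a mild invariance property.
The answer also bears on the first two.

An \emph{architecture} $\A$ consists of sets $\A_n$ of Borel functions $\re^n\to[-1,1]$ that are closed under freezing, repeating, shifting and positively rescaling inputs, and under adding unused inputs (Definition~\ref{def:architecture}).
Networks of a given width and depth, decision trees of a given depth, and automata with a given number of states are examples.
Given an observed process $Y=(Y_t)_{t\in[0,1]}$, an $\A$-strategy is a sum of terms
\begin{equation*}
\pm f(Y_{s_1},\ldots,Y_{s_n})\,\one_{(t_i,t_{i+1}]},\qquad f\in\A_n,\quad s_1\le\cdots\le s_n\le t_i,
\end{equation*}
over a deterministic partition of $[0,1]$.
The numbers of trades and observations are unrestricted, and $f$ may change at every trade.
We call $X$ an \emph{$(\A,Y)$-integrator} if the terminal gains of these strategies against $X$ are bounded in probability.
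The decisive quantity is the \emph{edge}
\begin{equation}\label{eq:edge}
\gamma(\A)=\inf_{n\in\na}\ \inf_{\|\nu\|=1}\ \sup_{f\in\A_n}\Bigl|\int_{\re^n} f\dd\nu\Bigr|,
\end{equation}
where $\nu$ runs through the signed Borel measures on $\re^n$ of total variation one.
Positivity of the edge is a uniform version of Cybenko's property.

\begin{theorem}\label{thm:main}
For every architecture $\A$, the following are equivalent.
\begin{enumerate}[(a)]
\item For every $d$ and every $\re^d$-valued process $Y$, each c\`adl\`ag $(\A,Y)$-integrator adapted to the augmented filtration of $Y$ is a semimartingale.
\item The assertion in \textup{(a)} holds for continuous integrators when $Y$ is a real Brownian motion.
\item Every continuous $(\A,X)$-integrator $X$ with $[X]_t=t$ is a semimartingale in its own filtration.
\item $\gamma(\A)>0$.
\end{enumerate}
If these conditions hold, then $\A$ \emph{interpolates with a margin}: there are $a<b$ such that, for all $n$ and all disjoint finite sets $F_0,F_1\subset\re^n$, some $f\in\A_n$ satisfies $f\le a$ on $F_0$ and $f\ge b$ on $F_1$.
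\end{theorem}

The last assertion is a converse to the result of \citet{arandjelovic26}.
An architecture that is unable to fit a single finite data set cannot characterize semimartingales.
For $\{0,1\}$-valued architectures that may round their inputs, the Bichteler--Dellacherie theorem is equivalent to the universal approximation property (Corollary~\ref{cor:rounding}).

For feedforward networks with a bounded first layer, the failure can be extreme.
We construct a continuous price process whose whole future is revealed immediately after time zero, so that an unrestricted trader makes arbitrarily large gains without risk.
Networks of any fixed first-layer width, with positions bounded by one, nevertheless have terminal gains bounded in $L^2$, however often they trade.

Several particular test classes have been studied before.
\citet{beiglbock14} showed that Riemann sums of bounded continuous adapted integrands characterize semimartingales.
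They contrast this with an example that \citet{meyer81} attributes to Jeulin, according to which integrands $f(t,X_t)$ with bounded continuous $f$ do not.
\citet{follmer00} constructed processes other than Brownian motion with the same $k$-dimensional marginals.
In discrete time, \citet{hasanhodzic11} used parities to produce markets that are efficient for traders of a given memory and inefficient for others.
Our constructions share with the last two papers the idea of placing dependence where the observer cannot see it.
The edge is the weak learning parameter of boosting, where its duality with convex hulls is standard \citep{freund96,alon21}.
We know of no earlier necessary and sufficient condition on the test class.

The paper contains four main results.
\begin{enumerate}[I.]
\item A positive edge forces interpolation with a margin (Theorem~\ref{thm:interpolation}).
The edge vanishes for feedforward networks with a bounded first layer and for one recurrent logistic neuron, and it is positive for two such neurons with step-dependent weights (Proposition~\ref{prop:networks}).
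\item If the edge is positive, the gains of $\A$-strategies control those of all bounded simple strategies by an explicit inequality, in the filtration of an arbitrary process (Proposition~\ref{prop:comparison}).
\item For countably many architectures with zero edge, there is a common continuous integrator that generates a Brownian filtration and is a semimartingale on no interval (Theorem~\ref{thm:drift}).
One process serves for all architectures that omit a rational data set (Corollary~\ref{cor:universal}).
\item There is a perfectly predictable price process for which the first-layer width needed to earn a given gain grows as fast as we please (Theorem~\ref{thm:foresight}).
\end{enumerate}

Section~\ref{sec:architectures} studies architectures and their edge.
Section~\ref{sec:integrators} proves Theorem~\ref{thm:main}, and Section~\ref{sec:foresight} constructs the perfectly predictable process.
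Section~\ref{sec:conclusion} lists open questions.

\section{Architectures and their edge}\label{sec:architectures}

\begin{definition}[Architecture]\label{def:architecture}
A \emph{substitution} is a map $S\colon\re^n\to\re^p$ of the form
\begin{equation*}
S(z)=\bigl(a_1z_{j(1)}+b_1,\ldots,a_pz_{j(p)}+b_p\bigr),\qquad a_i\ge0,\quad b_i\in\re,\quad 1\le j(1)\le\cdots\le j(p)\le n.
\end{equation*}
An \emph{architecture} is a sequence $\A=(\A_n)_{n\in\na}$ of non-empty sets of Borel functions $\re^n\to[-1,1]$ such that $f\circ S\in\A_n$ for every $f\in\A_p$ and every substitution $S\colon\re^n\to\re^p$.
\end{definition}

Substitutions preserve the order of the inputs, so algorithms that read their data chronologically are covered.
Unions of architectures are architectures.
The edge \eqref{eq:edge} lies in $[0,1]$, is monotone in $\A$, and does not change when each $\A_n$ is replaced by its absolutely convex hull.

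\begin{example}\label{ex:wide}
Let $\psi$ be bounded, Borel and sigmoidal, and let $\A_n$ consist of the functions $\tanh\circ f$, where $f$ is a shallow network on $\re^n$ of any width with activation $\psi$.
These are the rules used by \citet[Section~4.3]{arandjelovic26}.
If $\|\nu\|=1$ and $\mathrm d\nu=g\dd|\nu|$, then for each $\beta>0$ there are networks $f$ converging to $\beta g$ in $L^1(|\nu|)$ \citep[Theorem~1]{hornik91}.
Along them, $\int\tanh(f)\dd\nu\to\tanh\beta$.
Hence $\gamma(\A)=1$.
\end{example}

\subsection{A positive edge forces interpolation}
We use two combinatorial results.
The first is the lemma of \citet{sauer72} and \citet{shelah72}: a family of subsets of an $s$-element set that shatters no set with more than $k$ elements has at most $\sum_{i\le k}\binom si$ members.
For $0<\rho\le1/2$ we have $\sum_{i\le\rho s}\binom si\le\mathrm e^{s\ent(\rho)}$, where $\ent(\rho)=-\rho\log\rho-(1-\rho)\log(1-\rho)$.
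The second is the multidimensional Szemer\'edi theorem of \citet{furstenberg78}: if $P\subset\mathbb Z^r$ is finite, $\rho>0$ and $M$ is sufficiently large, then every subset of $\{1,\ldots,M\}^r$ with at least $\rho M^r$ elements contains $v+mP$ for some $v\in\mathbb Z^r$ and some integer $m\ge1$.

\begin{theorem}\label{thm:interpolation}
Every architecture with positive edge interpolates with a margin.
\end{theorem}

The first step of the proof is a form of a theorem of \citet{elton83}; see also \citet{mendelson03}.
We include a counting proof in the manner of \citet{glasner95}.

\begin{proof}
Put $\gamma=\gamma(\A)$.
Fix an integer $q\ge4$ so large that $\rho=q^{-1/2}$ satisfies
\begin{equation}\label{eq:rho}
6\sqrt{\ent(\rho)}+4\rho<\gamma,
\end{equation}
and set $c_j=-1+2j/q$.
For $1\le j\le q$, call a finite set $F\subset\re^n$ \emph{$j$-shattered} if for every $F_1\subseteq F$ some $f\in\A_n$ satisfies $f\ge c_j$ on $F_1$ and $f\le c_{j-1}$ on $F\setminus F_1$.

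We claim that, for all large $s$, every $s$-element set $\Lambda\subset\re^n$ has a subset with more than $\rho s$ elements that is $j$-shattered for some $j$.
Suppose that $\Lambda$ has no such subset.
For $f\in\A_n$, let
\begin{equation*}
U_j(f)=\{z\in\Lambda:f(z)\ge c_j\},\qquad T_j(f)=\{z\in\Lambda:c_{j-1}<f(z)<c_j\}.
\end{equation*}
For fixed $j$ and $T$, a set shattered by the family $\{U_j(f):T_j(f)=T\}$ is disjoint from $T$, and is therefore $j$-shattered.
So this family has at most $\mathrm e^{s\ent(\rho)}$ members.
Let $\mathcal U$ consist of $\Lambda$ and all sets $U_j(f)$ with $|T_j(f)|\le\rho s$.
Summing over $j$ and $T$ gives $|\mathcal U|\le2q\,\mathrm e^{2s\ent(\rho)}$.

On $\Lambda$ we have $0\le f+1-\frac2q\sum_{j=1}^q\one_{U_j(f)}\le\frac2q$.
The sets $T_j(f)$ are disjoint, so at most $1/\rho$ of them have more than $\rho s$ elements.
For any signs $(\varepsilon_z)_{z\in\Lambda}$, the definition of the edge thus gives
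\begin{equation*}
\gamma s\le\sup_{f\in\A_n}\Bigl|\sum_{z\in\Lambda}\varepsilon_zf(z)\Bigr|\le3\max_{U\in\mathcal U}\Bigl|\sum_{z\in U}\varepsilon_z\Bigr|+4\rho s.
\end{equation*}
For independent symmetric signs, the sub-Gaussian maximal inequality bounds the expected maximum by $\sqrt{2s\log(2|\mathcal U|)}$.
Hence $\gamma\le3\sqrt{4\ent(\rho)+2\log(4q)/s}+4\rho$.
For large $s$ this contradicts \eqref{eq:rho}, and the claim follows.

Now let $F\subset\re^n$ be finite; after enlarging it, we may assume that it contains a nonzero point.
The additive group generated by $F$ is the image of an injective homomorphism $\iota\colon\mathbb Z^r\to\re^n$.
Apply the claim to $\Lambda=\iota(\{1,\ldots,M\}^r)$ with $M$ large, and the Szemer\'edi theorem to $P=\iota^{-1}(F)$.
We obtain a $j$-shattered set of the form $v+mF$ with $m\ge1$.
Since $z\mapsto v+mz$ is a substitution, $F$ is $j$-shattered.

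It remains to make $j$ independent of $F$.
Suppose that for each $j$ some finite $F^j\subset\re^{n_j}$ is not $j$-shattered.
Append zero coordinates to place these $q$ sets in a common space $\re^n$.
Their union is $j$-shattered for some $j$.
Freezing the appended coordinates shows that $F^j$ is $j$-shattered, a contradiction.
Thus one $j$ serves for all finite sets, and we take $a=c_{j-1}$ and $b=c_j$.
\end{proof}

For rules that can work at finite precision, this necessary condition is also sufficient.

\begin{corollary}\label{cor:rounding}
Suppose that $z\mapsto f(\lfloor z_1\rfloor,\ldots,\lfloor z_n\rfloor)$ belongs to $\A_n$ whenever $f$ does.
Then $\gamma(\A)>0$ if and only if $\A$ interpolates with a margin.
If, in addition, all members of $\A$ take values in $\{0,1\}$, then $\gamma(\A)>0$ if and only if $\inf_{f\in\A_n}\|f-\one_B\|_{L^1(\mu)}=0$ for all $n$, all Borel sets $B\subseteq\re^n$ and all Borel probability measures $\mu$ on $\re^n$.
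\end{corollary}

\begin{proof}
Assume that $\A$ interpolates with levels $a<b$.
Every $\nu$ with $\|\nu\|=1$ has the form $(2\one_B-1)\mu$ for such a pair $(B,\mu)$.
Given $\varepsilon>0$, choose $m$ and disjoint finite sets $F_0,F_1\subset\mathbb Z^n$ such that, outside a set of $\mu$-measure at most $\varepsilon$, the point $\lfloor2^mz\rfloor$ lies in $F_1$ for $z\in B$ and in $F_0$ for $z\notin B$.
Let $f^+$ interpolate $(F_0,F_1)$, let $f^-$ interpolate $(F_1,F_0)$, and put $g^\pm(z)=f^\pm(\lfloor2^mz\rfloor)$.
Then $g^\pm\in\A_n$ and $\int(g^+-g^-)\dd\nu\ge(b-a)(1-\varepsilon)-2\varepsilon$.
Hence $\gamma(\A)\ge(b-a)/2$.
In the $\{0,1\}$-valued case, $g^+=\one_B$ outside the exceptional set, which gives the approximation property.
That property in turn implies $\gamma(\A)\ge1/2$.
Theorem~\ref{thm:interpolation} supplies the remaining implication.
\end{proof}

We say that $\A$ \emph{omits} a pair $(F_0,F_1)$ of disjoint non-empty finite subsets of $\re^n$ if no $f\in\A_n$ satisfies $\max_{F_0}f<\min_{F_1}f$.
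By Theorem~\ref{thm:interpolation}, one omitted pair is enough to conclude that $\gamma(\A)=0$.

\begin{example}\label{ex:omit}
Coordinatewise nondecreasing rules omit $(\{1\},\{0\})$.
Indicators of convex Borel sets omit $(\{1\},\{0,2\})$.
Decision trees of depth at most $m$ with half-space splits divide $\re$ into at most $2^m$ intervals, so they omit the alternating labeling of $\{0,\ldots,2^m\}$.
If $f(z_1,z_2)$ is computed by an automaton with $m$ states that reads its inputs chronologically, each as often as it likes, then $f(z_1,\cdot)$ is one of $m$ functions.
Such automata therefore omit the pair formed by the diagonal of $\{0,\ldots,m\}^2$ and its complement.
\end{example}

\subsection{Feedforward and recurrent networks}
Let $\Lin^N$ be the architecture of all functions $g(\ell_1,\ldots,\ell_N)$, where $g\colon\re^N\to[-1,1]$ is Borel and $\ell_1,\ldots,\ell_N$ are linear forms.
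It contains every $[-1,1]$-valued feedforward network whose inputs enter through a first layer of at most $N$ neurons, regardless of the weights, the activation and the later layers.
Already $\Lin^1$ interpolates with a margin, because some linear form is injective on any given finite set.
We therefore need a different argument to compute its edge.
It uses an oscillating radial function, as does the depth separation theorem of \citet{eldan16}.

\begin{lemma}\label{lem:fresnel}
Let $(Z,V)$ be a centered Gaussian vector, where $Z$ is standard in $\re^n$ and $V$ has fewer than $n$ coordinates.
For every integrable $\sigma(V)$-measurable $F$ and every $\lambda\in\re$,
\begin{equation*}
\bigl|\EE[F\cos(\lambda|Z|^2)]\bigr|\le(1+4\lambda^2)^{-1/4}\,\EE|F|.
\end{equation*}
\end{lemma}

\begin{proof}
There is a unit vector $v\in\re^n$ such that $\zeta=\langle v,Z\rangle$ is uncorrelated with every coordinate of $V$.
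Then $\zeta$ is independent of $(Z-\zeta v,V)$, and $|Z|^2=\zeta^2+|Z-\zeta v|^2$.
The claim follows from $|\EE\,\mathrm e^{\mathrm i\lambda\zeta^2}|=|1-2\mathrm i\lambda|^{-1/2}$.
\end{proof}

Next let $\psi(x)=1/(1+\mathrm e^{-x})$, applied coordinatewise.
A recurrent network with $m$ neurons maps $z\in\re^n$ to the last coordinate of $u_p\in\re^m$, where
\begin{equation*}
u_0=0,\qquad u_i=\psi\bigl(M_iu_{i-1}+w_iz_{j(i)}+b_i\bigr),\qquad j(1)\le\cdots\le j(p).
\end{equation*}
The number $p$ of steps, the matrices $M_i$ and the vectors $w_i,b_i$ are arbitrary.
These functions form an architecture $\Rec^m$.

\begin{proposition}\label{prop:networks}
We have $\gamma(\Lin^N)=0$ for every $N$, $\gamma(\Rec^1)=0$, and $\gamma(\Rec^2)\ge1/2$.
\end{proposition}

\begin{proof}
Let $\nu_\lambda$ have density $\cos(\lambda|z|^2)$ with respect to the standard Gaussian measure on $\re^{N+1}$.
By Lemma~\ref{lem:fresnel}, $\int f\dd\nu_\lambda\to0$ as $\lambda\to\infty$, uniformly in $f\in\Lin^N_{N+1}$.
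The same lemma gives $\|\nu_\lambda\|\ge\EE\cos^2(\lambda|Z|^2)\to1/2$.
Hence $\gamma(\Lin^N)=0$.

Every $f\in\Rec^1_2$ has the form $G(g(z_1),z_2)$, where $G(\cdot,z_2)$ is nondecreasing for all $z_2$ or nonincreasing for all $z_2$.
Thus $(f(1,0)-f(0,0))(f(1,1)-f(0,1))\ge0$.
So $\Rec^1$ omits the parity labeling of $\{0,1\}^2$, and $\gamma(\Rec^1)=0$.

For $\Rec^2$, fix $\nu$ and cut $\re^n$ into cells by finitely many $|\nu|$-null hyperplanes $\{z_j=c\}$.
Unions of such cells approximate every Borel set in $|\nu|$-measure.
It therefore suffices to approximate the indicator of a union $B$ of cells at all points off the hyperplanes.
Denote the state by $(v,y)$, and first let the second neuron use the activation $\one_{(0,\infty)}$.
Run through the hyperplanes in order of increasing $j$, using the updates
\begin{equation*}
(v,y)\mapsto\bigl(\psi(v+2y),\one_{\{z_j>c\}}\bigr),
\end{equation*}
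and finish with $(v,y)\mapsto(\psi(v+2y),0)$.
The map $(v,y)\mapsto\psi(v+2y)$ is injective on $[0,1)\times\{0,1\}$, so different cells now have different values of $v\in(0,1)$.

From here on, update $v$ to $\psi(v)$, which preserves the order of these values, and let $y$ evaluate a decision list \citep{rivest87}.
Treat the cells in increasing order of $v$.
For the current cell, choose $c\in(0,1)$ below its present value of $v$ and above those of the earlier cells.
Update $y$ to $\one_{\{2y+v-c>0\}}$ if the cell lies in $B$, and to $\one_{\{2(y-1)+c-v>0\}}$ otherwise.
This leaves $y$ unchanged on the earlier cells and gives it the correct value on the current one.
At the end, $y=\one_B$.
Off the hyperplanes, the threshold activation is never evaluated at zero.
Replacing it by $x\mapsto\psi(\beta x)$ and letting $\beta\to\infty$ gives the required approximation.
\end{proof}

Passing to the absolutely convex hull of $\Lin^1$, we see that shallow networks with $|\psi|\le1$ and output weights of $\ell^1$-norm at most one also have zero edge, even if their width is unlimited.
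In particular, a discriminatory architecture need not have a positive edge.

\section{Algorithmic integrators and semimartingales}\label{sec:integrators}
Let $Y=(Y_t)_{t\in[0,1]}$ be any $\re^d$-valued process on a complete probability space.
Write $(\F^0_t)$ for its natural filtration and $(\F_t)$ for the usual augmentation.
A simple predictable process is a finite sum $H=\sum_jh_j\one_{(\tau_j,\tau_{j+1}]}$ with increasing stopping times $\tau_j\le1$ and bounded $\F_{\tau_j}$-measurable $h_j$.
Its elementary integral is denoted by $H\cdot X$, and $X^*=\sup_{t\le1}|X_t|$.
By $[X]_t=t$ we mean that, for each $t$, the sums of squared increments along deterministic partitions of $[0,t]$ converge to $t$ in probability as the mesh tends to zero.

\begin{definition}
Let $\A_t(Y)$ be the set of random variables $\pm f(Y^{i_1}_{s_1},\ldots,Y^{i_n}_{s_n})$ with $n\in\na$, $f\in\A_n$, $1\le i_r\le d$ and $0\le s_1\le\cdots\le s_n\le t$.
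Let $\E(\A,Y)$ be the set of processes $\sum_{i=0}^{p-1}\xi_i\one_{(t_i,t_{i+1}]}$ with deterministic $0=t_0<\cdots<t_p=1$ and $\xi_i\in\A_{t_i}(Y)$.
A real-valued adapted c\`adl\`ag process $X$ is an \emph{$(\A,Y)$-integrator} if $\{(K\cdot X)_1:K\in\E(\A,Y)\}$ is bounded in probability.
\end{definition}

\subsection{A comparison inequality}
Boundedness in probability does not pass to convex hulls in general.
Here it does, because a convex combination of rules can be imitated by drawing one rule at random at each trade.

\begin{proposition}\label{prop:comparison}
Suppose that $\gamma=\gamma(\A)>0$, and let $X$ be adapted and c\`adl\`ag.
For every simple predictable $H$ with $|H|\le1$ and every $r>0$,
\begin{equation}\label{eq:comparison}
\PP\bigl(|(H\cdot X)_1|>9r/\gamma^2\bigr)\le7\sup_{K\in\E(\A,Y)}\PP\bigl(|(K\cdot X)_1|>r\bigr).
\end{equation}
\end{proposition}

\begin{proof}
Denote the supremum by $q$.
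Fix a deterministic partition $(t_i)$ and put $\Delta_i=X_{t_{i+1}}-X_{t_i}$ and $Q=\sum_i\Delta_i^2$.
All random choices below are made on an auxiliary space with probability $\PP'$, independently of $(X,Y)$.

Applying \eqref{eq:edge} to a Dirac measure and freezing the input shows that $\A$ contains a constant $c$ with $|c|\ge\gamma/2$.
Let $R=\sum_i\varepsilon_i\Delta_i$ with independent symmetric signs $\varepsilon_i$.
For each choice of signs, $cR$ is the gain of a strategy in $\E(\A,Y)$.
Since $\EE'R^2=Q$ and $\EE'R^4\le3Q^2$, the Paley--Zygmund inequality gives $\PP'(R^2>Q/4)\ge3/16$ on $\{Q>0\}$.
By Fubini's theorem,
\begin{equation}\label{eq:Q}
\PP\bigl(\sqrt Q>4r/\gamma\bigr)\le16q/3.
\end{equation}

Next let $\bar\xi_i$ be a convex combination of finitely many elements of $\A_{t_i}(Y)$, and put $\bar G=\sum_i\bar\xi_i\Delta_i$.
Independently for each $i$, draw one of these elements $\xi_i$ with probability equal to its weight.
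Under $\PP'$, the gain $G=\sum_i\xi_i\Delta_i$ has mean $\bar G$ and variance at most $Q$.
On the event $\{\sqrt Q\le4r/\gamma,\ |\bar G|>9r/\gamma\}$, Chebyshev's inequality gives $\PP'(|G|>r)\ge3/4$.
This event therefore has probability at most $4q/3$.
Together with \eqref{eq:Q},
\begin{equation}\label{eq:convex}
\PP\bigl(|\bar G|>9r/\gamma\bigr)\le7q.
\end{equation}
This bound is preserved when $\bar G$ is replaced by a limit in probability of such variables.

Let $\mu$ be the law of a chronologically ordered vector of $n$ observations made up to time $t$, and let $g\colon\re^n\to[-1,1]$ be Borel.
Then $\gamma g$ lies in the closed convex hull of $\A_n\cup(-\A_n)$ in $L^2(\mu)$.
Otherwise the Hahn--Banach theorem would give $w\in L^2(\mu)$ with
\begin{equation*}
\gamma\int gw\dd\mu>\sup_{f\in\A_n}\Bigl|\int fw\dd\mu\Bigr|\ge\gamma\int|w|\dd\mu.
\end{equation*}
Every $\F^0_t$-measurable $\xi$ with $|\xi|\le1$ depends on countably many observations.
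By martingale convergence, it is an $L^2$-limit of such functions $g$ of finitely many of them.
Hence $\gamma\xi$ lies in the $L^2$-closed convex hull of $\A_t(Y)$.

Finally, take $t_i=i/p$.
We have $H_0=0$, and for $i\ge1$ the variable $H_{t_i}$ is $\F_{t_i-}$-measurable, hence almost surely equal to an $\F^0_{t_i}$-measurable variable.
Thus \eqref{eq:convex} holds for $\bar G=\gamma\sum_iH_{t_i}\Delta_i$.
This sum equals $\gamma\sum_jh_j(X_{\tau_{j+1}^+}-X_{\tau_j^+})$, where $\tau^+$ is the first grid point strictly after $\tau$ and $1^+=1$.
By right-continuity it tends to $\gamma(H\cdot X)_1$ as $p\to\infty$.
\end{proof}

\subsection{Hiding a drift of infinite variation}
The measures in \eqref{eq:edge} may be singular; those in the proof of Theorem~\ref{thm:interpolation} have finite support.
Translation invariance allows us to replace them by measures with a bounded Gaussian density.
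This is why Brownian motion suffices in Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:witness}
Let $\A^1,\ldots,\A^k$ have zero edge and let $\delta>0$.
For all sufficiently large $n$, there is a bounded Borel function $h$ on $\re^n$ such that, for a standard Gaussian vector $Z$,
\begin{equation*}
\EE|h(Z)|=1,\qquad|\EE[h(Z)f(Z)]|\le\delta\quad\text{for all }f\in\A^1_n\cup\cdots\cup\A^k_n.
\end{equation*}
\end{lemma}

\begin{proof}
Assume $\delta\le1$, and consider first one architecture.
Choose $n$ and a measure of total variation one against which all $f\in\A_n$ have integrals of modulus at most $\delta/4$.
Its restriction $\nu$ to a large ball satisfies $\|\nu\|\ge3/4$ and $|\int f\dd\nu|\le\delta/2$.
The convolution of $\nu$ with the uniform distribution on $[-\varepsilon,\varepsilon]^n$ has a bounded, compactly supported density $g_\varepsilon$.
Since $\A_n$ is translation invariant, $|\int fg_\varepsilon\dd z|\le\delta/2$ for all $f\in\A_n$.
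Total variation is lower semicontinuous under weak convergence, so $\|g_\varepsilon\|_1\ge1/2$ for small $\varepsilon$.
Dividing $g_\varepsilon/\|g_\varepsilon\|_1$ by the Gaussian density gives the required function in this dimension.

Let $h_l$ be the function so obtained for $\A^l$, and put $h=h_1\otimes\cdots\otimes h_k\otimes1$, where the last factor has any number of variables.
Then $\EE|h(Z)|=1$.
For $f$ in $\A^l$, freeze all variables except those of $h_l$ and integrate over the latter first.
This gives $|\EE[h(Z)f(Z)]|\le\delta$.
\end{proof}

\begin{theorem}\label{thm:drift}
Let $\A^1,\A^2,\ldots$ be architectures with zero edge, let $W$ be a real Brownian motion, and let $0<\eta\le1$.
There is a continuous process $X=W+A$ with the following properties.
\begin{enumerate}[(a)]
\item $X$ and $W$ generate the same filtration.
\item $A$ is H\"older continuous of every order less than one and almost surely has infinite variation on every interval.
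Consequently $[X]_t=t$, and $X$ is a semimartingale on no interval.
\item There are finite constants $C_l$, with $C_1=\eta$, such that
\begin{equation*}
\|(K\cdot X-K\cdot W)^*\|_2\le C_l\qquad\text{for all }K\in\E(\A^l,W)\cup\E(\A^l,X).
\end{equation*}
\item If $l$ is fixed and $K^p\in\E(\A^l,W)\cup\E(\A^l,X)$ converge pointwise, then the processes $K^p\cdot X$ converge in the norm $\|(\cdot)^*\|_2$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the L\'evy--Ciesielski expansion \citep[Section~2.3]{karatzas98}.
For $m\ge0$ and $1\le j\le2^m$, let $\phi_{m,j}\ge0$ be the tent function on $I_{m,j}=[(j-1)2^{-m},j2^{-m}]$ with slopes $\pm2^{m/2}$.
Its total variation is $2^{-m/2}$.
For a path $x$ and $I_{m,j}=[s,t]$, put $\zeta_{m,j}(x)=2^{m/2}(2x_{(s+t)/2}-x_s-x_t)$.
These functionals are biorthogonal to the tents, and
\begin{equation*}
W_t=tW_1+\sum_{m,j}\zeta_{m,j}(W)\phi_{m,j}(t),
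\end{equation*}
where $W_1$ and the $\zeta_{m,j}(W)$ are independent standard Gaussian variables.

\emph{Construction.}
By Lemma~\ref{lem:witness}, there are integers $n_k$, with $n_k+1$ a power of two, and bounded Borel functions $h_k$ on $\re^{n_k}$ such that
\begin{equation}\label{eq:hk}
\EE|h_k(Z)|=k,\qquad|\EE[h_k(Z)f(Z)]|\le\eta2^{-k-1}\quad\text{for }f\in\A^l_{n_k},\ l\le k.
\end{equation}
Put $B_k=\sup|h_k|$.
Choose $m_1<m_2<\cdots$ so large that $L_k=2^{m_k}/(n_k+1)$ is an integer and, with $\varepsilon_k=(n_k+1)2^{-m_k/2}$,
\begin{equation}\label{eq:mk}
\varepsilon_kB_k^2+3B_kL_k^{-1/2}\le\eta2^{-k-1},\qquad(n_k+1)B_kL_k^{-1/k}\le2^{-k}.
\end{equation}
Group the intervals of level $m_k$ into $L_k$ blocks of $n_k+1$ consecutive intervals.
In block $i$, let $Z_{k,i}\in\re^{n_k}$ be the vector of coefficients of $W$ on the first $n_k$ intervals, and let $\chi_{k,i}$ be the tent on the last interval.
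Define
\begin{equation*}
A^k=\varepsilon_k\sum_{i=1}^{L_k}h_k(Z_{k,i})\chi_{k,i},\qquad A=\sum_{k\ge1}A^k.
\end{equation*}
The function $\varepsilon_k\chi_{k,i}$ has slopes $\pm(n_k+1)$ and total variation $1/L_k$.
By \eqref{eq:mk},
\begin{equation*}
|A^k_t-A^k_s|\le(n_k+1)B_k\min\{|t-s|,1/L_k\}\le2^{-k}|t-s|^{1-1/k}.
\end{equation*}
So the series converges uniformly, and $A$ has the stated H\"older regularity.

\emph{Proof of \textup{(a)} and \textup{(b)}.}
The vector $Z_{k,i}$ is determined by the path of $W$ up to the time at which $\chi_{k,i}$ starts.
By biorthogonality, it is also the corresponding vector of coefficients of $X$.
Thus $A$ is adapted to both natural filtrations, which proves (a).

The variation of a path $x$ on $I_{m,j}$ is at least $2^{-m/2}|\zeta_{m,j}(x)|$.
Hence the variation of $A$ on an interval $J$ is at least $L_k^{-1}\sum_i|h_k(Z_{k,i})|$, where the sum runs over the blocks contained in $J$.
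This variable has mean $k(|J|+o(1))$ and variance at most $B_k^2/L_k\le1$.
So the variation is almost surely infinite, simultaneously for all rational intervals.
The H\"older bound gives $[A]=0$ and $[X]_t=t$.
If $X$ were a semimartingale on $J$, then $A$ would be a continuous semimartingale on $J$ with zero quadratic variation, and would have finite variation there.
This proves (b).

\emph{Proof of \textup{(c)} and \textup{(d)}.}
Let $Y=W+\theta A$ with $\theta\in\{0,1\}$, and let $K\in\E(\A^l,Y)$.
We claim that
\begin{equation}\label{eq:stage}
\|(K\cdot A^k)^*\|_2\le\eta2^{-k},\qquad k\ge l.
\end{equation}
Fix $k\ge l$ and drop it from the subscripts.
Let $\G_i$ be generated by $W_1$ and all coefficients of $W$, of all levels, except those of level $m$ in blocks $i+1,\ldots,L$.
In block $i$, denote the first $n$ tents by $\phi^1,\ldots,\phi^n$ and the last coefficient of $W$ by $\zeta_i$.
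For $s$ up to the end of this block,
\begin{equation}\label{eq:observation}
Y_s=U_s+\sum_{j=1}^nZ_i^j\phi^j(s)+\bigl(\zeta_i+\theta\varepsilon h(Z_i)\bigr)\chi_i(s),
\end{equation}
where $U_s$ is $\G_{i-1}$-measurable.
The vector $(Z_i,\zeta_i)$ is standard Gaussian and independent of $\G_{i-1}$.

Fix $t$ in the last interval of block $i$, so that $K_t=\pm f(Y_{s_1},\ldots,Y_{s_p})$ with $f\in\A^l_p$ and $s_1\le\cdots\le s_p\le t$.
The tents in \eqref{eq:observation} are nonnegative, at most one of them is nonzero at any time, and they occur in chronological order.
Conditionally on $\G_{i-1}$, we therefore have
\begin{equation*}
K_t=\pm F\bigl(Z_i,\zeta_i+\theta\varepsilon h(Z_i)\bigr),
\end{equation*}
where $F$ is Borel and, for every $y$, the function $F(\cdot,y)$ is the composition of $f$ with a substitution.
Thus $F(\cdot,y)\in\A^l_n$.
A shift by $u$ changes the standard Gaussian density by at most $|u|$ in $L^1(\re)$.
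Removing the shift $\theta\varepsilon h(Z_i)$ and then applying \eqref{eq:hk} for fixed $\zeta_i$ gives
\begin{equation*}
\bigl|\EE[h(Z_i)K_t\mid\G_{i-1}]\bigr|\le\eta2^{-k-1}+\varepsilon B^2.
\end{equation*}

The increment of $K\cdot A^k$ over block $i$ is $D_i=\varepsilon h(Z_i)\int K\dd\chi_i$.
It is $\G_i$-measurable and satisfies
\begin{equation*}
|D_i|\le B/L,\qquad|\EE[D_i\mid\G_{i-1}]|\le(\eta2^{-k-1}+\varepsilon B^2)/L.
\end{equation*}
By Doob's inequality, the maximal absolute partial sum of the variables $D_i-\EE[D_i\mid\G_{i-1}]$ has $L^2$-norm at most $2BL^{-1/2}$.
Within a block, $K\cdot A^k$ moves by at most $B/L$.
Adding these three bounds and using \eqref{eq:mk} proves \eqref{eq:stage}.

Since $A^k$ has total variation at most $B_k$, part (c) holds with $C_l=\eta+\sum_{k<l}B_k$.
In the situation of (d), dominated convergence shows that $K^p\cdot W$ and each $K^p\cdot A^k$ converge in the stated norm.
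By \eqref{eq:stage}, the tails of the series $\sum_kK^p\cdot A^k$ are small uniformly in $p$, and (d) follows.
\end{proof}

\subsection{The characterization}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (d), and let $X$ be an $(\A,Y)$-integrator.
By Proposition~\ref{prop:comparison}, the variables $(H\cdot X)_1$, with $H$ simple predictable and $|H|\le1$, are bounded in probability.
By the Bichteler--Dellacherie theorem \citep[Theorem~BD]{beiglbock14}, $X$ is a semimartingale.
This proves (a), which contains (b) and (c).
If (d) fails, Theorem~\ref{thm:drift} with $\A^l=\A$ gives a process that violates both (b) and (c).
The last assertion is Theorem~\ref{thm:interpolation}.
\end{proof}

With Example~\ref{ex:wide}, this extends the characterization of \citet{arandjelovic26} to the filtration of an arbitrary process and to deterministic trading times.
By Proposition~\ref{prop:networks}, the characterization with deterministic times becomes false under any bound on the width.
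Moreover, the counterexample need not depend on the architecture.

\begin{corollary}\label{cor:universal}
There is one continuous process $X$ with $[X]_t=t$ that is a semimartingale on no interval and is an $(\A,X)$-integrator for every architecture $\A$ that omits a pair of finite subsets of some $\mathbb Q^n$ or is contained in some $\Lin^N$.
\end{corollary}

\begin{proof}
The union of all architectures that omit a given pair is an architecture that omits this pair, so it has zero edge.
There are countably many rational pairs.
Apply Theorem~\ref{thm:drift} to these unions together with $\Lin^1,\Lin^2,\ldots$
\end{proof}

\begin{remark}
The same dichotomy holds for the semimartingale topology of \citet{emery79}.
If $\gamma(\A)>0$, then \eqref{eq:comparison} shows that semimartingales $X^k$ with $X^k_0=0$ tend to zero in this topology as soon as $(K\cdot X^k)_1\to0$ in probability, uniformly in $K\in\E(\A,Y)$.
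If $\gamma(\A)=0$, the processes $A^k$ have the latter property for $Y=W$, by \eqref{eq:stage}.
They do not tend to zero, since the elementary strategy $\operatorname{sign}(\mathrm dA^k/\mathrm dt)$ earns the total variation of $A^k$.
\end{remark}

\begin{remark}
Some restriction on the trading times is needed for the question to depend on the architecture.
For $B\in\F_s$ we have $\pm\one_B\one_{(s,t]}=\pm\one_{(\sigma,t]}$, where the stopping time $\sigma$ equals $s$ on $B$ and $t$ otherwise.
The architecture of all indicator functions has a positive edge.
If arbitrary stopping times are allowed, the constant positions $0$ and $\pm1$ therefore already characterize semimartingales.
\end{remark}

\section{Networks of bounded width and perfect foresight}\label{sec:foresight}
In Theorem~\ref{thm:drift}, only a small perturbation of Brownian motion is hidden from the algorithm.
From the architectures $\Lin^N$, one can hide the entire future of the price.

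\begin{theorem}\label{thm:foresight}
Let $0<\eta\le1$, and let $1\le N_1\le N_2\le\cdots$ be integers tending to infinity.
There is a continuous process $X$ with $X_0=0$ and $[X]_t=t$ that has the following properties.
\begin{enumerate}[(a)]
\item The augmented filtration of $X$ satisfies $\F_0=\F_1$, and $X$ is a semimartingale on no interval.
\item $\EE[(K\cdot X)_1^2]\le2^k$ for all $k\in\na$ and all $K\in\E(\Lin^{N_k},X)$.
\item $\bigl|\EE[(K\cdot X)_1^2]-\EE\int_0^1K_t^2\dd t\bigr|\le\eta$ for all $K\in\E(\Lin^{N_1},X)$.
\end{enumerate}
\end{theorem}

The law of $X$ is a Riesz product over Wiener measure.
Its $k$th factor correlates one bit of the path with the low-order digits of a realized variance near time zero.

\begin{proof}
Let $X$ be the canonical process on $C([0,1])$ and let $\WW$ be Wiener measure.
A random variable \emph{has $M$ features} if it is a Borel function of $M$ integrals $\int g_j\dd X$ of deterministic step functions.
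We need the following fact under $\WW$.
If $F\in L^2(\WW)$ has $M$ features and $F=\EE_\WW F+\int\varphi\dd X$, then $\EE_\WW[F\mid\F_t]$ and, for almost every $t$, $\varphi_t$ are almost surely functions of the $M$ variables $\int_0^tg_j\dd X$.
For $F=\exp(\mathrm i\sum_j\theta_j\int g_j\dd X)$, this follows from the explicit exponential martingale.
The general case follows by linearity, density and It\^o's isometry.

\emph{Construction.}
Let $(s_k,a_k)_{k\in\na}$ list the rational points of $(0,1]\times\re$, each infinitely often, and put $u_k=2\one_{\{X_{s_k}>a_k\}}-1$.
Set
\begin{equation*}
r_k=\eta4^{-k}/10,\qquad\delta_k=2^{-k}r_k,\qquad M_k=k+\sum_{j<k}n_j,\qquad n_k=M_k+2N_k+1.
\end{equation*}
Let $Z_k$ be the vector of normalized increments of $X$ over $n_k$ equal subintervals of $[0,\delta_k^2]$.
Choose $\lambda_k$ with $(1+4\lambda_k^2)^{-1/4}\le\delta_k$, and put $c_k=\cos(\lambda_k|Z_k|^2)$ and $c_k'=\cos(2\lambda_k|Z_k|^2)$.
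By Lemma~\ref{lem:fresnel},
\begin{equation}\label{eq:orthogonal}
|\EE_\WW[Fc_k]|\vee|\EE_\WW[Fc_k']|\le\delta_k\EE_\WW|F|
\end{equation}
whenever $F$ is integrable and has $M_k+2N_k$ features.

Define $D_0=1$ and $D_k=D_{k-1}(1+\frac12u_kc_k)$, so that $0<D_k\le(3/2)^k$.
Then $D_k-D_{k-1}=U^kc_k$, where $U^k=\frac12u_kD_{k-1}$ is bounded by $2^k$ and is a function of the $M_k$-dimensional vector
\begin{equation*}
V_k=(Z_1,\ldots,Z_{k-1},X_{s_1},\ldots,X_{s_k}).
\end{equation*}
If $F$ is an integrable function of $V_k$ and $2N_k$ further features, \eqref{eq:orthogonal} gives
\begin{equation}\label{eq:increment}
|\EE_\WW[F(D_k-D_{k-1})]|\le r_k\EE_\WW|F|.
\end{equation}
In particular, $\kappa=\lim_k\EE_\WW D_k$ exists, and $|\kappa-1|\le\sum_kr_k=\eta/30$.
For fixed $t_1,\ldots,t_p$ and large $k$, \eqref{eq:increment} applies to all integrable functions of $(X_{t_1},\ldots,X_{t_p})$.
So the densities $\EE_\WW[D_k\mid X_{t_1},\ldots,X_{t_p}]$ converge in $L^\infty(\WW)$.
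Their limits, divided by $\kappa$, define a consistent family of distributions.
By \eqref{eq:increment}, the fourth moment of $X_t-X_s$ under this family is at most a constant times $(t-s)^2$.
Kolmogorov's theorems yield a probability measure $\PP$ on $C([0,1])$ such that
\begin{equation}\label{eq:limit}
\kappa\,\EE_\PP F=\lim_{k\to\infty}\EE_\WW[FD_k]
\end{equation}
for every $\WW$-integrable $F$ with finitely many features.

\emph{Quadratic variation.}
Consider a partition of $[0,t]$ with interval lengths $\tau_i$ and increments $\Delta_i$.
The variable $F=(\sum_i\Delta_i^2-t)^2$ is the sum of the terms $(\Delta_i^2-\tau_i)(\Delta_j^2-\tau_j)$.
Each term has two features, and their $L^1(\WW)$-norms add up to at most $4$.
Hence, for every $k$,
\begin{equation*}
\kappa\,\EE_\PP F\le(3/2)^k\,\EE_\WW F+4\sum_{l>k}r_l.
\end{equation*}
Letting first the mesh tend to zero and then $k\to\infty$ gives $[X]_t=t$ under $\PP$.

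\emph{Proof of \textup{(a)}.}
Put $v_k=u_kc_k-\frac14$.
Then $v_k(1+\frac12u_kc_k)=\frac78u_kc_k+\frac14c_k'$.
For $j<k$, \eqref{eq:orthogonal} gives $\EE_\WW[v_jv_kD_k]=O(4^{-k})$.
Applying \eqref{eq:increment} to the later factors, we obtain $\EE_\PP[v_jv_k]=O(4^{-k})$, uniformly in $j<k$.
The average of the $v_k$ over any $p$ distinct indices therefore has $L^2(\PP)$-norm $O(p^{-1/2})$.

Fix $\varepsilon>0$ and one of the variables $u$ in our list.
There are infinitely many $k$ with $u_k=u$ and $\delta_k^2\le\varepsilon$.
For these, $4c_k=u+4uv_k$, so the averages of the $\F^0_\varepsilon$-measurable variables $4c_k$ converge to $u$ in $L^2(\PP)$.
The variables $u$ generate $\F^0_1$, and hence $\F_0=\F_1$.
On any interval, the strategy with positions $\operatorname{sign}(\Delta_i)$ is now predictable.
Its gain $\sum_i|\Delta_i|$ tends to infinity in probability as the mesh tends to zero, because $X$ is continuous and $[X]_t=t$.
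So $X$ is a semimartingale on no interval.

\emph{Proof of \textup{(b)} and \textup{(c)}.}
Let $K\in\E(\Lin^{N_k},X)$ and $G=(K\cdot X)_1$.
The number of features of $G$ grows with the number of trades, so \eqref{eq:increment} does not apply.
We show that nevertheless
\begin{equation}\label{eq:gain}
|\EE_\WW[G^2(D_k-D_{k-1})]|\le5r_k.
\end{equation}
Work under $\WW$, and write $\varepsilon=\delta_k^2$, $U=U^k$, $U_t=\EE_\WW[U\mid\F_t]=U_0+\int_0^t\varphi\dd X$ and $\Gamma_t=\int_\varepsilon^tK\dd X$.
Since $\|G-\Gamma_1\|_2\le\delta_k$ and $\|G+\Gamma_1\|_2\le2$, replacing $G$ by $\Gamma_1$ in \eqref{eq:gain} costs at most $2r_k$.
Apply It\^o's formula to $\Gamma_t^2U_t$.
The local martingale part is a martingale, because $U$ is bounded and $\sup_t|\Gamma_t|$ has all moments.
As $c_k$ is $\F_\varepsilon$-measurable,
\begin{equation}\label{eq:ito}
\EE_\WW[c_k\Gamma_1^2U]=\int_\varepsilon^1\EE_\WW[c_kK_t^2U_t]\dd t+2\int_\varepsilon^1\EE_\WW[c_k\Gamma_tK_t\varphi_t]\dd t.
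\end{equation}
The variable $K_t^2U_t$ has $M_k+N_k$ features, so the first integral is at most $r_k$ in modulus, by \eqref{eq:orthogonal}.
For almost every $t$, the variable $K_t\varphi_t$ lies in $L^2(\WW)$ and has $M_k+N_k$ features.
Let $\vartheta$ be the integrand in its martingale representation.
For almost every $s$, the product $K_s\vartheta_s$ has $M_k+2N_k$ features.
It\^o's isometry and \eqref{eq:orthogonal} give
\begin{equation*}
|\EE_\WW[c_k\Gamma_tK_t\varphi_t]|=\Bigl|\int_\varepsilon^t\EE_\WW[c_kK_s\vartheta_s]\dd s\Bigr|\le\delta_k\int_0^1\EE_\WW|\vartheta_s|\dd s\le\delta_k\|\varphi_t\|_2.
\end{equation*}
Since $\int_0^1\|\varphi_t\|_2\dd t\le\|U\|_2\le2^k$, the last term of \eqref{eq:ito} is at most $2r_k$ in modulus.
This proves \eqref{eq:gain}.

The same $K$ satisfies \eqref{eq:gain} at every index $l\ge k$.
By \eqref{eq:limit},
\begin{equation*}
\bigl|\kappa\,\EE_\PP G^2-\EE_\WW[G^2D_{k-1}]\bigr|\le\eta/6.
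\end{equation*}
Thus $\EE_\PP G^2\le\frac{30}{29}\bigl((3/2)^{k-1}+\frac16\bigr)\le2^k$, which is (b).
For $k=1$, we have $\EE_\WW G^2=\EE_\WW\int_0^1K_t^2\dd t$.
By \eqref{eq:increment}, this differs from $\kappa\,\EE_\PP\int_0^1K_t^2\dd t$ by at most $\eta/30$, and (c) follows.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For bounded positions and deterministic trading times, one number decides whether an architecture characterizes semimartingales.
If its edge is positive, the Bichteler--Dellacherie theorem holds in the filtration of every process, and the architecture fits all finite binary data sets.
If its edge is zero, the architecture has a stochastic integral with dominated convergence against a process that is nowhere a semimartingale.
For feedforward networks, Theorem~\ref{thm:foresight} excludes any general bound on the width needed to earn a given gain, even when the price is perfectly predictable.

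We have not treated leveraged strategies under an admissibility constraint, and it would be interesting to have an analogue of the edge for the fundamental theorem of asset pricing.
It is also open to describe the integrators of a given architecture with zero edge.
Finally, our Brownian counterexample lets the algorithm observe either the driving noise or the price, and we do not know what happens when it observes both.

\end{document}
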